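# Lonely arcs in influence diagrams: a direct proof of dimension shrinking

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Qi and Poole proved that if an arc $b\to d$ in a smooth stepwise-decomposable decision network is lonely, then some optimal decision table for $d$ ignores $b$. This paper proves their theorem directly from the definition of expected value, by letting the nodes downstream of $d$ take their values last. The proof uses no induction over decisions, no decomposition theorem and no theorem on conditional independence. It needs smoothness only at $d$, and a short variant needs no smoothness at all. As in the original theorem, all variables have finitely many values.

## 1 Introduction

An influence diagram (Howard and Matheson [5]) describes a decision problem by an acyclic directed graph. A solution gives each decision node a table, with one dimension for each parent of the node. If the action in the table never varies along some dimension, that dimension can be dropped. Zhang, Qi and Poole [14] call this *dimension shrinking*.

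Their main result, Theorem 2 of [14], finds such dimensions from the graph alone: in a smooth stepwise-decomposable network, every *lonely* arc yields one. Their proof removes decisions one at a time, each time splitting the network into a body and a tail. It depends on results, proved elsewhere, which say that this splitting preserves both the class of networks and the optimal tables.

Later authors studied removable arcs by means of d-separation; see Fagiuoli and Zaffalon [3], Shachter [10], and Lauritzen and Nilsson [7, 8]. That approach rests on the theorem that d-separation implies conditional independence.

Is either piece of machinery needed? We show that neither is. In a smooth network, everything outside the downstream set of $d$ can be settled before $d$ acts, and nothing that happens after $d$ acts reads a lonely parent. This gives the theorem (Section 4). A regrouping of factors covers non-smooth networks, for which [14] refers to Zhang [12]. The results on removing arcs then follow (Section 5).

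We first fix the definitions (Sections 2 and 3).

## 2 Decision networks and policies

The terminology is that of [14]. A *skeleton* is a finite acyclic directed graph whose nodes are *random*, *decision* or *value* nodes, the value nodes having no children. Write $V$ for the set of value nodes, $X$ for the set of other nodes, and $\pi_x$ for the set of parents of $x$.

A *decision network* $\mathcal N$ over a skeleton specifies

1. a finite nonempty set $\Omega_x$ of values for each $x\in X$,
2. a conditional probability $P(x|\pi_x)$ for each random node $x$, and
3. a real function $f_v(\pi_v)$ for each value node $v$.

For $B\subseteq X$, put $\Omega_B=\prod_{x\in B}\Omega_x$. The symbol $\sum_B$ denotes summation over $\Omega_B$, and $\omega_B$ is the restriction of an assignment $\omega$ to $B$.

A *table* for a decision node $d$ is a map $\delta_d:\Omega_{\pi_d}\to\Omega_d$. We also write it as the conditional probability $P(d|\pi_d)$ that puts mass one on $\delta_d(\pi_d)$. A *policy* $\delta$ consists of a table for every decision node. Its *expected value* is

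$$E_\delta[\mathcal N]=\sum_X\ \prod_{x\in X}P(x|\pi_x)\sum_{v\in V}f_v(\pi_v). \tag{1}$$

In other words, visit the nodes in any order that puts parents before children, draw each $x\in X$ from $P(x|\pi_x)$, and collect the payoff $f_v(\pi_v)$ at each $v\in V$. Then (1) is the expected total payoff. We call this *running* the network.

A policy is *optimal* if it maximizes (1), and its tables are then *optimal tables*. An optimal policy exists because there are finitely many policies. When the tables of all decisions other than $d$ are fixed, a table for $d$ that maximizes (1) is called *best*.

In a skeleton, $d$ is *independent* of a parent $b$ if every network over the skeleton has an optimal table for $d$ that does not depend on $b$.

## 3 Downstream sets and smoothness

The *family* of a node $x$ is $\{x\}\cup\pi_x$. The *moral graph* of a skeleton joins two distinct nodes whenever some family contains both.

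Fix a decision node $d$ and delete $\pi_d$ from the moral graph. The connected component $T$ of $d$ is its *downstream set*, written $Y_{II}$ in [14]. Put $R=T-\{d\}$. By definition, a node outside $T$ with a moral neighbour in $T$ belongs to $\pi_d$.

The skeleton is *smooth at $d$* if no arc goes from $T$ to $\pi_d$. It is *smooth* if this holds at every decision node.

The theorem of [14] also assumes *stepwise-decomposability*, a condition that allows the decisions to be optimized one after another. We shall not use it.

## 4 Lonely arcs and irrelevant dimensions

An arc $b\to d$ is *lonely* if $b$ has no moral neighbour in $R$. (As in the examples of [14], $d$ itself is not counted, since it is adjacent to all its parents.) Let $S$ be the set of parents of $d$ whose arcs into $d$ are not lonely.

For example, take random nodes $b,c$, decision nodes $d,d'$, a value node $v$, and the arcs

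$$c\to b,\quad c\to d,\quad b\to d,\quad d\to d',\quad d'\to v,\quad c\to v.$$

This skeleton is smooth at $d$. We have $R=\{d',v\}$ and $S=\{c\}$, and the arc $b\to d$ is lonely.

The following statement contains Theorem 2 of [14].

**Theorem 1** *Let $\mathcal K$ be a skeleton that is smooth at a decision node $d$. In any network over $\mathcal K$, and for any fixed tables at the other decision nodes, some best table for $d$ depends only on $S$. Consequently, $d$ is independent of $b$ whenever $b\to d$ is lonely.*

**Proof:** An arc with exactly one end in $T$ has its other end in $\pi_d$. So smoothness implies that no arc leaves $T$, and the definition of $S$ implies that all parents of nodes in $R$ lie in $T\cup S$.

Since no arc leaves $T$, we can run the network by visiting first the nodes outside $T$, then $d$, and then $R$. The first stage yields an assignment $\omega$ to $X-T$ with some probability $p(\omega)$, and a payoff $h(\omega)$. The nodes of $R$ read only one another, the values $\omega_S$, and the action $\alpha$ taken at $d$. Their expected payoff is therefore a function $g(\omega_S,\alpha)$. Thus

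$$E_\delta[\mathcal N]=\sum_\omega p(\omega)\Big[h(\omega)+g\big(\omega_S,\delta_d(\omega_{\pi_d})\big)\Big], \tag{2}$$

where $p$, $h$ and $g$ do not involve $\delta_d$. For each $s\in\Omega_S$, choose an action that maximizes $g(s,\cdot)$. The resulting table depends only on $S$ and maximizes every term of (2), so it is best.

If the other tables are taken from an optimal policy, this best table completes them to an optimal policy. $\square$

Written out, the function in the proof is

$$g(S,d)=\sum_{R\cap X}\ \prod_{x\in R\cap X}P(x|\pi_x)\sum_{v\in R\cap V}f_v(\pi_v).$$

No division occurs, so situations of probability zero need no separate treatment. In the example, $g(c,d)=f_v(c,\delta_{d'}(d))$, which is free of $b$ whatever table $d'$ uses.

### 4.1 Non-smooth skeletons

The proof of the original theorem is complete, and the rest of the paper extends it. Without smoothness we cannot visit $T$ last, but we can still sum over it separately.

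We use one immediate consequence of running the network. A set of nodes that contains the parents of all its members can be visited first. So the expected payoff at a value node depends only on its own function and on the probabilities and tables of its ancestors.

**Theorem 2** *The conclusions of Theorem 1 hold for every decision node $d$ of every skeleton.*

**Proof:** A directed path out of $d$ cannot meet $\pi_d$, so all descendants of $d$ lie in $R$. The expected payoffs outside $R$ therefore do not depend on $\delta_d$. It remains to maximize the expectation of $U=\sum_{v\in R\cap V}f_v$.

Suppose that the family of a node $x\ne d$ meets $T$. Then it meets $R$, because $d\in\pi_x$ implies $x\in R$. Its members are pairwise adjacent in the moral graph, so the whole family lies in $T\cup S$.

Among the factors $P(x|\pi_x)$ with $x\in X-\{d\}$, let $q$ be the product of those whose families meet $T$, and let $p$ be the product of the rest. Then $p$ is a nonnegative function of the assignment $\omega$ to $X-T$, while $qU$ involves only variables in $T\cup S$. Put $g(S,d)=\sum_{R\cap X}qU$. The expectation of $U$ is

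$$\sum_\omega p(\omega)\,g\big(\omega_S,\delta_d(\omega_{\pi_d})\big).$$

Choosing for each $s$ an action that maximizes $g(s,\cdot)$ again maximizes every term, and we conclude as before. $\square$

## 5 Removing arcs

If an arc $b\to d$ into a decision node is deleted, the policies of the new network are exactly the old policies whose table for $d$ ignores $b$. Their expected values do not change.

**Corollary 1** *Let $\mathcal N'$ result from a decision network $\mathcal N$ by deleting a lonely arc $b\to d$. The two networks have the same optimal expected value, and every optimal policy of $\mathcal N'$ is optimal in $\mathcal N$. A choice of tables for the decisions other than $d$ extends to an optimal policy of $\mathcal N$ if and only if it extends to one of $\mathcal N'$.*

**Proof:** By Theorem 2, for each choice of the other tables, the maximum of (1) over the tables for $d$ is the same in both networks. $\square$

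### 5.1 Repeated removal

A random or decision node is *barren* if it has no children (Shachter [9]). Deleting lonely arcs and barren nodes may make further arcs lonely. The arcs that can be removed in this way are the *potential lonely arcs* of [14].

**Corollary 2** *Starting from any decision network, delete lonely arcs and barren nodes one at a time, each being lonely or barren when it is deleted. Then the original network has an optimal policy that ignores all the deleted arcs into decision nodes.*

**Proof:** Take an optimal policy of the final network and undo the deletions. Restoring an arc preserves optimality by Corollary 1. Restoring a barren node leaves (1) unchanged, since its factor sums to one. If that node is a decision, give it a constant table. $\square$

Because Theorem 2 holds for all skeletons, we need not check that the deletions preserve smoothness or stepwise-decomposability.

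### 5.2 Non-requisite parents

The later criterion of Lauritzen and Nilsson [7, 8] also follows. Let $V_d$ be the set of value nodes that descend from $d$. Let $\mathcal K_d$ be the skeleton restricted to $V_d\cup\{d\}$ and the ancestors of these nodes.

A parent $b$ of $d$ is *non-requisite* if every path from $b$ to $V_d$ in the moral graph of $\mathcal K_d$ meets $(\pi_d-\{b\})\cup\{d\}$. This is their d-separation condition, written in the equivalent form of Lauritzen *et al* [6].

**Corollary 3** *In any skeleton, a decision node $d$ is independent of each of its non-requisite parents.*

**Proof:** Let $b$ be non-requisite, and form $T$ and $R$ within $\mathcal K_d$. Suppose that $b$ has a moral neighbour $y\in R$. Follow a simple path in $T$ from $y$ to $d$. The node just before $d$ is a child of $d$ or shares a child with $d$, so $y$ is connected within $R$ to a child of $d$.

That child is not an ancestor of $d$. Hence a directed path, possibly of length zero, leads from it to $V_d$, and this path lies in $R$. We have connected $b$ to $V_d$ through $R$, a contradiction. So $b\to d$ is lonely in $\mathcal K_d$.

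Now fix the other tables of an optimal policy. The expected payoffs at $V_d$ can be computed within $\mathcal K_d$, and the remaining ones do not depend on $\delta_d$. Theorem 2, applied to $\mathcal K_d$, gives a best table that ignores $b$. $\square$

## 6 Conclusions

For a finite decision network that is smooth at $d$, the lonely-arc theorem follows from one ordering of the nodes and the identity (2). A regrouping of factors removes the smoothness assumption. The statements proved here are known in substance from [7, 12, 14]. The contribution is the proof.

Several ingredients come from earlier work.

- The observation that no downstream probability or payoff mentions $b$ is that of Zhang, Qi and Poole [14], and $g$ plays the part of their evaluation functional.
- Fixing all tables but one and maximizing cell by cell is the single policy update of Lauritzen and Nilsson [7]; see Lemma 1 of [8]. Theorem 5 of [8] discards a nonnegative factor and an additive term in a similar way, in a junction tree.
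- The grouping of factors in Theorem 2 parallels the tail that Zhang [13] constructs for the last decision of an influence diagram.
- Running a network is forward sampling (Henrion [4]). The principle that a decision may ignore information on which its payoff does not depend goes back at least to Blackwell [1].

The proof in [14] first reduces to the case where no other decision lies downstream of $d$. This takes the body and tail constructions, Proposition 1 and Theorem 1 of that paper, and a check that loneliness passes to the body. None of this is needed here, because a downstream decision cannot read $b$, whether or not its table is optimal.

The shortest earlier route known to us is through d-separation [3, 7], as summarized by Carey, Lee and Evans [2, Section 3.1]. To obtain the lonely-arc theorem that way, one must show that loneliness implies d-separation, invoke the soundness theorem for d-separation (Verma and Pearl [11]), and carry the resulting conditional independence into the maximization, allowing for conditioning events of probability zero. The proof of Theorem 1 has none of these steps, and it uses no result beyond the definition (1).
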